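\documentclass{IEEEtran}

\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\newcommand{\h}{\hspace*{0.2in}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{CC-Hardness of Sampling Random Serial Dictatorship and Related Matching Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Random serial dictatorship (RSD) matches $n$ applicants to $n$ posts by letting the applicants choose in a uniformly random order. Random orders make other greedy algorithms highly parallel. We show that, on worst-case strict preference lists, sampling the outcome of RSD is CC-hard under randomized NC reductions. It can be sampled in RNC, even within total variation distance $1-n^{-1/2}$, if and only if stable marriage is in RNC. The same reduction proves hardness for every lottery over deterministic mechanisms in which no two applicants want to swap posts, and no group of one or two applicants can all strictly gain by lying. We also prove hardness for the online algorithms \textsc{Ranking} and \textsc{Random} under a worst-case arrival order, and for the applicant-optimal stable matching when the applicants have worst-case lists and the posts have independent uniformly random lists.
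\end{abstract}

\section{Introduction}
When houses or school seats are allocated without money, conflicts are usually settled by lot. In {\em random serial dictatorship} (RSD), the applicants are ordered uniformly at random, and each takes her favorite remaining post \cite{as98}. In deferred acceptance with {\em multiple tie-breaking} (MTB), each post draws its own random order, and the applicant-optimal stable matching is returned \cite{gs62,apr09}. The online algorithms \textsc{Ranking} and \textsc{Random} of Karp, Vazirani and Vazirani \cite{kvv90} use the same two kinds of lottery.

Hu and Garg \cite{hg19} showed that popular matchings for strict one-sided preferences can be found in NC, and asked how other problems in preference systems, among them Pareto optimal matching, are related by NC reductions. Zheng and Garg \cite{zg19} showed that a Pareto optimal matching can be found in RNC by minimizing the sum of ranks, and bipartite matching is now known to be in NC \cite{cggrt26}. These algorithms ignore incentives, which are a main reason for using serial dictatorship. With a prescribed order, serial dictatorship is complete for the comparator circuit class CC, as is stable marriage \cite{ms92,cfl14,zg19}. Top trading cycles \cite{zg19} and round robin with a prescribed order \cite{gp23,ghhk26} are CC-hard as well. It is conjectured that CC is not contained in NC \cite{cfl14}.

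These hardness proofs choose the priorities, so they do not apply when priorities are drawn by lot. The distinction can be decisive. Greedy matching is CC-complete for a prescribed order of the {\em edges}, yet Blelloch, Fineman and Shun \cite{bfs12} showed that it has polylogarithmic depth on every graph for a random edge order. The same holds for the greedy independent set, which is P-complete for a prescribed order \cite{bfs12,fn18}. One might therefore expect a fast parallel implementation of RSD. The exact assignment probabilities of RSD are \#P-hard to compute \cite{abb13,ss15}, but that does not bear on drawing one outcome, which takes linear sequential time. We show that drawing one outcome in parallel is as hard as worst-case stable marriage.

\subsection{Our Contributions}
All preferences are strict. Hardness is under randomized NC reductions (Definition \ref{def:hard}), and it persists for sampling within total variation distance $1-n^{-1/2}$.
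\begin{enumerate}
\item Sampling RSD on worst-case lists is CC-hard. So is sampling any lottery over deterministic mechanisms that leave no mutually beneficial swap and allow no strictly profitable lie by one or two applicants (Theorem \ref{thm:main}). Thus Pareto optimality is available in RNC, but not together with this incentive property unless stable marriage is in RNC.
\item Sampling \textsc{Ranking} or \textsc{Random} on a worst-case graph and arrival order is CC-hard. So is sampling MTB on worst-case lists of the applicants (Theorems \ref{thm:ranking} and \ref{thm:mtb}).
\item Each of RSD, MTB, \textsc{Ranking} and \textsc{Random} can be sampled in RNC if and only if stable marriage is in RNC (Theorem \ref{thm:equiv}).
\end{enumerate}

The difficulty with RSD is that no applicant can be given priority over another. Two equal groups that reach a set of posts together share it evenly, so a signal passed from one group to the next is halved. We overcome this loss with the principle of a counter-current heat exchanger, whose discrete form is studied in \cite{mp17}: many small averaging steps, suitably ordered, almost exchange two quantities.

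Our construction also draws on work about large markets. Che and Kojima \cite{ck10} showed that RSD with many copies of each post approaches the simultaneous eating rule of Bogomolnaia and Moulin \cite{bm01}. Liu and Pycia \cite{lp12} extended this to other efficient, symmetric and truthful mechanisms, assuming that small groups have little effect on the rest of the market. They use a rich population of lists to determine the outcome, and our probes are a sparse version of that idea. Azevedo and Budish \cite{ab19} relate truthfulness to envy-freeness under independent random reports. We replace the small-effect assumption by a second moment bound (Lemma \ref{lem:moment}), which gives the polynomial error bounds that a reduction needs. For Pareto optimal, strategyproof and non-bossy mechanisms, our general theorem also follows from its RSD case by a theorem of Bade \cite{bade20}. We do not assume non-bossiness.

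\subsection{Organization of the paper}
Section \ref{sec:pre} defines the lotteries and the notion of hardness. Section \ref{sec:level} simulates comparators by averaging. Section \ref{sec:main} proves the main theorem. Section \ref{sec:ranking} treats \textsc{Ranking}, and Section \ref{sec:mtb} treats \textsc{Random} and MTB. Section \ref{sec:equiv} proves the equivalence with stable marriage. We close with open problems.

\section{Preliminaries} \label{sec:pre}
\subsection{Mechanisms and Lotteries}
There are $n$ applicants and $n$ posts. A {\em profile} gives each applicant a strictly ordered list of all posts. A {\em mechanism} maps each profile to a perfect matching.

\begin{definition}
A mechanism is admissible if it satisfies the following at every profile.
\begin{enumerate}[(i)]
\item Its output is swap-free: no two applicants each prefer the post of the other.
\item No group of one or two applicants can change their lists so that every member gets a strictly better post according to her original list.
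\end{enumerate}
An admissible lottery draws, for each $n$, an admissible mechanism from a distribution that does not depend on the profile, and applies it.
\end{definition}

Pareto optimality implies (i), and weak group strategyproofness implies (ii). Serial dictatorship is admissible: its output is Pareto optimal, and the earliest liar cannot gain. Hence RSD is an admissible lottery. The same argument applies when the next chooser is an arbitrary function of the full lists of the earlier choosers. Hierarchical exchange \cite{papai00} and trading cycles mechanisms \cite{pu17} are also admissible.

Given a profile, MTB assigns an independent uniformly random order of the applicants to each post and returns the applicant-optimal stable matching. This matching is the result of the Gale--Shapley algorithm with applicants proposing, in any order of proposals \cite{gi89}.

The input of \textsc{Ranking} and \textsc{Random} is a bipartite graph $H$ on $n$ applicants and $n$ posts, with an arrival order on the posts. Each post has an order of the applicants, and on arrival takes its first free neighbor, if there is one. We call this the {\em arrival process}. In \textsc{Ranking}, all posts share one uniformly random order. In \textsc{Random}, their orders are independent and uniform. We use the following standard fact.

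\begin{lemma} \label{lem:unique}
If applicants prefer earlier posts, the arrival process yields the unique stable matching of $H$. If all posts share an order $\pi$, this is also the result of letting the applicants, in the order $\pi$, take their earliest free neighbors.
\end{lemma}
\begin{proof}
In a stable matching, the first post is matched to its favorite neighbor unless it is isolated. Delete the post and its partner and apply induction. Since a stable matching exists, this proves the first claim. The second process is also stable, because any neighbor that an applicant prefers to her outcome was taken by someone earlier in $\pi$.
\end{proof}

By a {\em rule} we mean a map $F$ from instances to distributions over matchings. A {\em weak sampler} for $F$ is an RNC algorithm whose output on every instance $I$ of sufficiently large size $n$ is within total variation distance $1-n^{-1/2}$ of $F(I)$.

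\subsection{Comparator Circuits}
A {\em comparator circuit} $C$ has $w\geq2$ wires, each with an input bit, and a sequence of $s\geq1$ gates. Gate $(u,v)$ puts the minimum of the two bits on wire $u$ and the maximum on wire $v$. We write $|C|=w+s$. The {\em trace} of $C$ lists the values of all wires after each gate. The class CC consists of the problems that are log-space reducible to computing the final value of a given wire.

By the {\em stable marriage problem} we mean finding the applicant-optimal stable matching for given complete lists on both sides. Deciding whether a given pair belongs to this matching is CC-complete \cite{ms92,cfl14}.

\begin{definition} \label{def:hard}
A rule $F$ is CC-hard if there are an RNC encoder and an NC decoder with the following property for all sufficiently large comparator circuits $C$. The encoder produces an instance $I$ whose size $n$ depends only on $C$ and satisfies $|C|\leq n\leq|C|^{O(1)}$. Given $C$, the random bits of the encoder, and one matching drawn from $F(I)$, the decoder outputs the trace of $C$ with probability at least $1-1/(2\sqrt n)$.
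\end{definition}

\begin{lemma} \label{lem:consequence}
If a CC-hard rule has a weak sampler, then every problem in CC, and the stable marriage problem, has a zero-error RNC algorithm.
\end{lemma}
\begin{proof}
Replacing $F$ by the sampler lowers the success probability of the decoder by at most $1-n^{-1/2}$, so it remains at least $1/(2\sqrt n)$. Run $n$ independent trials in parallel. A proposed trace can be checked at all gates simultaneously, so we output only a correct trace, and we find one with high probability. For stable marriage, decide all pairs in parallel.
\end{proof}

\section{Simulating Comparators by Averaging} \label{sec:level}
\subsection{Leveling Circuits}
\begin{definition}
A leveling circuit is a sequence of gates acting on real registers. For $i\neq j$, gate $(i,j)$ replaces $(x_i,x_j)$ by
\begin{equation} \label{eq:gate}
\left(\min\Big\{x_i,\frac{x_i+x_j}2\Big\},\ \max\Big\{x_j,\frac{x_i+x_j}2\Big\}\right).
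\end{equation}
\end{definition}

The gate averages its registers if $x_i\geq x_j$ and otherwise does nothing. It preserves their sum and keeps values in $[0,1]$. By \eqref{eq:gate}, it does not increase the $\ell_\infty$ distance between two states. It does not increase their $\ell_1$ distance either, since it is the mean of the identity map and the map that sorts the two registers.

\subsection{Algorithmic Results}
Given a comparator circuit $C$, let $R=32s^2$. Replace each wire $u$ by registers $u_1,\ldots,u_R$, each initially holding the input bit of $u$. Replace each comparator $(u,v)$ by the $R^2$ leveling gates $(u_i,v_j)$, in lexicographic order of $(i,j)$. The new circuit has $W=wR$ registers and $G=sR^2$ gates.

\begin{lemma} \label{lem:level}
For $0\leq\ell\leq s$, after $\ell R^2$ leveling gates, the mean of the registers of each wire is within $1/4$ of the value of that wire after $\ell$ comparators.
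\end{lemma}
\begin{proof}
Call a state {\em ideal} if all registers of each wire hold its correct bit. Consider the gates for one comparator $(u,v)$, started in the ideal state. If the bits are $(0,0)$, $(0,1)$ or $(1,1)$, nothing changes, which is correct.

Suppose that the bits are $(1,0)$. For $i,j\geq0$, not both zero, let $T(i,j)$ be the probability of at least $j$ heads in $i+j-1$ fair coin tosses. Then $T(i,0)=1$ and $T(0,j)=0$. For $i,j\geq1$ we have $T(i,j-1)\geq T(i-1,j)$ and
\[
T(i,j)=\tfrac12\big(T(i,j-1)+T(i-1,j)\big).
\]
By induction, gate $(u_i,v_j)$ receives the values $T(i,j-1)$ and $T(i-1,j)$ and replaces both by $T(i,j)$. So $u_i$ ends with $T(i,R)$.

Let $Z\geq R$ be the number of tosses needed to obtain $R$ heads. Its mean and variance both equal $2R$. Hence
\begin{align*}
\sum_{i=1}^R T(i,R)&=\sum_{k=R}^{2R-1}\Pr[Z\leq k]=\E\max\{2R-Z,0\}\\
&=\tfrac12\E|Z-2R|\leq\tfrac12\sqrt{2R}.
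\end{align*}
The sum of all registers is preserved, so the registers of $v$ fall short of $1$ by the same total. The result is therefore within $\ell_1$ distance $\sqrt{2R}=8s$ of the next ideal state.

Leveling gates do not enlarge an existing $\ell_1$ error. The error after $\ell$ comparators is thus at most $8s\ell\leq R/4$.
\end{proof}

\subsection{Example of a Leveling Circuit}
Take two registers per wire, with $u=(1,1)$ and $v=(0,0)$. The four gates produce the averages $\frac12,\frac14,\frac34,\frac12$ in turn, and leave $u=(\frac14,\frac12)$ and $v=(\frac34,\frac12)$. Already $5/8$ of the total has crossed from $u$ to $v$, whereas a single averaging moves $1/2$.

\section{Hardness of Admissible Lotteries} \label{sec:main}
\subsection{Characterizing Outcomes on Random Profiles}
Consider a finite set of {\em types}, each with a preference list and a positive probability $q_\theta$. Different types may have the same list. Every applicant independently draws a type and reports its list. For a set $S$ of posts, let $c_\theta(S)$ be the number of applicants of type $\theta$ who are matched into $S$. We call $S$ a {\em top set} of $\theta$ if it forms an initial segment of the list of $\theta$.

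Individual truthfulness gives two types the same chance of entering a common top set. The next lemma shows that truthfulness for pairs makes their success rates close in a typical single outcome.

\begin{lemma} \label{lem:moment}
Fix an admissible mechanism. If $S$ is a top set of two distinct types $\theta$ and $\theta'$, then
\[
\E\left[\Big(\frac{c_\theta(S)}{q_\theta}-\frac{c_{\theta'}(S)}{q_{\theta'}}\Big)^2\right]\leq\frac n{q_\theta}+\frac n{q_{\theta'}}.
\]
\end{lemma}
\begin{proof}
Fix the types of all applicants except $a$. Then $a$ is matched into $S$ when she reports $\theta$ if and only if she is when she reports $\theta'$, since otherwise one of these types gains by reporting the other. Let $\alpha_a$ be the indicator of this event. It depends only on the types of the others. With $\tau_a$ denoting the type of $a$, put
\[
\xi_a=\frac{\mathbf 1[\tau_a=\theta]}{q_\theta}-\frac{\mathbf 1[\tau_a=\theta']}{q_{\theta'}}.
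\]
The difference in the statement equals $\sum_a\xi_a\alpha_a$. In its square, each diagonal term has expectation at most $\E\xi_a^2=1/q_\theta+1/q_{\theta'}$.

For $a\neq d$, condition on all types except $\tau_a$ and $\tau_d$. Now $\alpha_a$ is a function of $\tau_d$, and $\alpha_d$ is a function of $\tau_a$. By independence,
\begin{align*}
\E[\xi_a\alpha_a\xi_d\alpha_d]&=\E[\xi_a\alpha_d(\tau_a)]\cdot\E[\xi_d\alpha_a(\tau_d)]\\
&=\big(\alpha_d(\theta)-\alpha_d(\theta')\big)\big(\alpha_a(\theta)-\alpha_a(\theta')\big).
\end{align*}
Suppose that this product is positive. After exchanging $\theta$ and $\theta'$ if necessary, both factors equal $1$. Then neither $a$ nor $d$ is matched into $S$ when both report $\theta'$, and both are when both report $\theta$. So two applicants with the list of $\theta'$ both gain by lying, a contradiction. Hence no off-diagonal term has positive expectation.
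\end{proof}

\subsection{Algorithmic Results}
Take the leveling circuit of Section \ref{sec:level}. Denote its gates by $(i_k,j_k)$ for $1\leq k\leq G$, and the value of register $r$ after $k$ gates by $x_r^k$.

{\em Posts.} There is a {\em block} $B_{k,r}$ for every register $r$ and every $1\leq k\leq G$. There is also a block $B_{0,r}$ if $x_r^0=1$. We call $k$ the {\em stage} of $B_{k,r}$. Let $N$ be the least power of two that is at least the number of blocks. Since $N\geq GW$, we have $N\geq\max\{2^{16},G+1,W\}$. Put
\[
n=N^{38},\qquad Q=\frac n{4N^2},\qquad\eps=\frac1{32N^2}.
\]
Each block consists of $Q$ posts. The rest of the $n$ posts are {\em fillers}.

{\em Types.} A type is described by a sequence of distinct blocks. Its list begins with these blocks in order, continues with all fillers, and ends with the remaining posts. Within each block, and within each of the last two parts, posts are listed by index. There are three kinds of types.
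\begin{itemize}
\item Each register $r$ has a {\em main type}, also called $r$, of probability $q=1/(2N)$. Its sequence $\sigma_r$ runs through the stages $k=0,\ldots,G$. In stage $k$ it contains $B_{k,r}$, if this block exists. If $k\geq1$ and $r=j_k$, this block is followed by $B_{k,i_k}$.
\item For each $r$, write $\sigma_r=(g_1,\ldots,g_L)$. For each $1\leq i\leq L$ there is an {\em upward probe} $(g_i,g_{i+1},\ldots,g_L)$ and a {\em downward probe} $(g_i,g_{i-1},\ldots,g_1)$. Each has probability $q'=1/(512N^6)$. There are at most $2N^2$ probe types.
\item An {\em idle type}, with the empty sequence, has the remaining probability.
\end{itemize}

A {\em prefix set} of a type is the union of an initial segment of its sequence of blocks. It is a top set of that type. Given a matching, define
\[
y_\theta(S)=\frac q{q_\theta}\cdot\frac{c_\theta(S)}Q.
\]
For a main type this is simply $c_r(S)/Q$. Let $S_r^k$ be the union of the blocks of $\sigma_r$ of stage at most $k$, and put
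\[
X_r^k=y_r(S_r^k)-k.
\]
We will show that $X_r^k$ is close to $x_r^k$. Algorithm \ref{alg:main} gives the whole reduction.

\begin{algorithm}
{\bf Input:} A comparator circuit $C$ and access to an admissible lottery $F$.\\
{\bf Output:} A proposed trace of $C$.\\
Construct the leveling circuit, the posts and the types;\\
{\bf for each} of the $n$ applicants {\bf in parallel do}\\
\h draw a type and give her its list;\\
$M:=$ one outcome of $F$ on this profile;\\
{\bf for each} wire $u$ and $1\leq\ell\leq s$ {\bf in parallel do}\\
\h average $X_r^{\ell R^2}$ over the registers $r$ of $u$;\\
\h {\bf output} the nearest bit as the value of $u$ after gate $\ell$;\\
\caption{Circuit Evaluation from One Outcome}
\label{alg:main}
\end{algorithm}

\subsubsection{Correctness}
An outcome, consisting of the drawn types and the matching, is {\em good} if the following hold.
\begin{enumerate}[(G1)]
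\item Every main type has more than $NQ$ applicants.
\item At most $\eps Q$ applicants have probe types.
\item $|y_\theta(S)-y_{\theta'}(S)|\leq\eps$ whenever $S$ is a prefix set of both $\theta$ and $\theta'$.
\end{enumerate}

\begin{lemma} \label{lem:good}
Under an admissible lottery, the outcome is good with probability at least $1-1/(2\sqrt n)$.
\end{lemma}
\begin{proof}
The mechanism is drawn independently of the types, so we may fix it. The number of applicants of a main type is binomial with mean $nq=2NQ$. By Chebyshev's inequality and a union bound, (G1) fails with probability at most $2/Q$. The number of probe applicants is binomial with mean at most $2N^2nq'=\eps Q/2$. So (G2) fails with probability at most $2/(\eps Q)=64N^2/Q$.

For (G3), Lemma \ref{lem:moment} gives
\[
\E\big[(y_\theta(S)-y_{\theta'}(S))^2\big]\leq\frac{q^2}{Q^2}\cdot\frac{2n}{q'}=\frac2{Qq'}
\]
for each triple $(\theta,\theta',S)$ with $S\neq\emptyset$. The triple therefore fails with probability at most $2/(Qq'\eps^2)=2^{20}N^{10}/Q$. There are at most $(3N^2)^2N$ such triples. Altogether, the failure probability is at most
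\[
\frac{2^{24}N^{15}}Q=\frac{2^{26}N^{17}}n\leq\frac{N^{19}}{2n}=\frac1{2\sqrt n}.\qedhere
\]
\end{proof}

In the next three lemmas we fix a good outcome whose matching is perfect and swap-free. Nothing else about the mechanism is used.

\begin{lemma} \label{lem:supply}
Every post of a block $g$ is held by an applicant whose sequence contains $g$. Moreover,
\[
1-\eps\leq\sum_{r:\,g\in\sigma_r}y_r(g)\leq1.
\]
\end{lemma}
\begin{proof}
Choose $r$ with $g\in\sigma_r$. At most $NQ$ posts lie in blocks, so by (G1) some applicant of type $r$ holds a filler. She prefers every post of $g$ to her own. A holder of a post of $g$ whose sequence omits $g$ would prefer that filler, and the two would swap. This proves the first claim. The second follows from (G2).
\end{proof}

For each block $g$, fix a probe type $\theta$ whose sequence begins with $g$, and put $t(g)=y_\theta(g)\geq0$. One may picture each main type as eating through its sequence at unit speed, with $t(g)$ as the time at which $g$ runs out. The probes force the matching to agree with this picture.

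\begin{lemma} \label{lem:time}
Let $g$ be a block of $\sigma_r$, and let $S$ be the union of the blocks before it. With $\delta=6N\eps$,
\[
\big|y_r(S\cup g)-\max\{y_r(S),t(g)\}\big|\leq\delta.
\]
\end{lemma}
\begin{proof}
Write $\sigma_r=(g_1,\ldots,g_L)$ and $Y_m=y_r(g_1\cup\cdots\cup g_m)$. We prove
\begin{equation} \label{eq:max}
\Big|Y_m-\max_{1\leq h\leq m}t(g_h)\Big|\leq3N\eps\qquad(0\leq m\leq L),
\end{equation}
where an empty maximum is $0$. The lemma follows by applying \eqref{eq:max} to two consecutive values of $m$. The case $m=0$ is trivial, so let $m\geq1$.

For $i\leq j$, the set $g_i\cup\cdots\cup g_j$ is a prefix set of the upward probe starting at $g_i$ and of the downward probe starting at $g_j$. Let $U(i,j)$ and $D(i,j)$ be their respective values of $y$ on this set. By (G3), each of
\[
|U(i,j)-D(i,j)|,\qquad|U(h,h)-t(g_h)|,
\]
\[
|Y_m-U(1,m)|,\qquad|Y_m-D(1,m)|
\]
is at most $\eps$. For a fixed type, $y$ is monotone in the set. So for every $h\leq m$,
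\begin{align*}
Y_m&\geq D(1,m)-\eps\geq D(h,m)-\eps\geq U(h,m)-2\eps\\
&\geq U(h,h)-2\eps\geq t(g_h)-3\eps.
\end{align*}

For the upper bound, let $i<j$. Suppose that an applicant of the upward probe from $g_i$ holds a post of $g_j$, and an applicant of the downward probe from $g_j$ holds a post of $g_i$. These two would swap. Hence $U(i,j)=U(i,j-1)$ or $D(i,j)=D(i+1,j)$. In either case,
\[
U(i,j)\leq\max\{U(i,j-1),U(i+1,j)\}+2\eps.
\]
Iterating gives $U(1,m)\leq U(h,h)+2(m-1)\eps$ for some $h\leq m$. Thus $Y_m\leq t(g_h)+2m\eps$. Since $m\leq N$, this proves \eqref{eq:max}.
\end{proof}

\begin{lemma} \label{lem:track}
For every register $r$ and $0\leq k\leq G$,
\[
|X_r^k-x_r^k|\leq7N\eps(k+1)\leq7/32.
\]
\end{lemma}
\begin{proof}
The second inequality holds because $G+1\leq N$. We prove the first by induction on $k$. For $k=0$, either $x_r^0=X_r^0=0$, or $x_r^0=1$ and $X_r^0\in[1-\eps,1]$ by Lemma \ref{lem:supply}.

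Let $k\geq1$ and $(i,j)=(i_k,j_k)$. For $r\neq i$, the only main sequence containing $B_{k,r}$ is $\sigma_r$, so $y_r(B_{k,r})\in[1-\eps,1]$. In particular, $|X_r^k-X_r^{k-1}|\leq\eps$ for $r\notin\{i,j\}$.

The block $g=B_{k,i}$ lies in exactly two main sequences, $\sigma_i$ and $\sigma_j$. For $r\in\{i,j\}$, let $\lambda_r$ and $\lambda_r'$ be the values of $y_r$ on the prefix sets ending just before $g$ and with $g$. Thus $\lambda_r'=X_r^k+k$. Put $u=X_i^{k-1}$, $v=X_j^{k-1}$ and $\mu=(\lambda_i'+\lambda_j')/2$. By Lemma \ref{lem:supply}, there are $e,e'\in[0,\eps]$ such that
\begin{equation} \label{eq:values}
\begin{gathered}
\lambda_i=k-1+u,\qquad\lambda_j=k+v-e,\\
\mu=k+\tfrac12(u+v-e-e').
\end{gathered}
\end{equation}
The induction hypothesis gives $u-v\leq3/2$, and hence $\lambda_i\leq\mu$.

By Lemma \ref{lem:time}, we have $\lambda_j'\leq\max\{\lambda_j,t(g)\}+\delta$ and $t(g)\leq\lambda_i'+\delta$. So $\lambda_j'\leq\lambda_j+\delta$ or $\lambda_j'\leq\lambda_i'+2\delta$. The latter is equivalent to $\lambda_j'\leq\mu+\delta$. Therefore
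\[
\lambda_j'\leq\max\{\lambda_j,\mu\}+\delta.
\]
The same argument gives $\lambda_i'\leq\max\{\lambda_i,\mu\}+\delta=\mu+\delta$, so $\lambda_j'\geq\mu-\delta$. Also $\lambda_j'\geq\lambda_j$. It follows that $\lambda_j'$ is within $\delta$ of $\max\{\lambda_j,\mu\}$. Consequently $\lambda_i'=2\mu-\lambda_j'$ is within $\delta$ of $\min\{2\mu-\lambda_j,\mu\}$. Substituting \eqref{eq:values}, we obtain
\begin{align*}
\big|X_i^k-\min\{u,\tfrac12(u+v)\}\big|&\leq\delta+\eps,\\
\big|X_j^k-\max\{v,\tfrac12(u+v)\}\big|&\leq\delta+\eps.
\end{align*}
So $X^k$ is within $\ell_\infty$ distance $\delta+\eps\leq7N\eps$ of the result of applying gate $k$ to $X^{k-1}$. The gate does not increase $\ell_\infty$ distances, which completes the induction.
\end{proof}

By Lemmas \ref{lem:level} and \ref{lem:track}, in a good outcome every average computed by Algorithm \ref{alg:main} is within $1/4+7/32<1/2$ of the correct bit. By Lemma \ref{lem:good}, the algorithm outputs the trace with probability at least $1-1/(2\sqrt n)$.

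\subsubsection{Complexity}
We have $N=O(ws^7)$, so $n$ is polynomial in $|C|$. We have not tried to reduce the degree. The blocks and lists depend only on the wiring and the input bits of $C$, and can be built by index arithmetic and parallel sorting. Every type probability is a multiple of $q'$, which is a power of $1/2$, so a type can be drawn with $O(\log N)$ fair bits. Decoding consists of counting. Thus the encoder is in RNC and the decoder is in NC, and we have proved our main result.

\begin{theorem} \label{thm:main}
Every admissible lottery is CC-hard, by a reduction that does not depend on the lottery. In particular, random serial dictatorship is CC-hard.
\end{theorem}

Neither half of admissibility causes hardness alone. A constant mechanism satisfies (ii). A perfect matching of minimum total rank satisfies (i) and can be found in RNC \cite{zg19}.

\subsection{Example of a Gate}
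Consider two registers and the single gate $(1,2)$, and ignore the error terms. For the input $(1,0)$, the main sequences are
\[
\sigma_1=(B_{0,1},B_{1,1}),\qquad\sigma_2=(B_{1,2},B_{1,1}).
\]
Both types reach $B_{1,1}$ at time $1$ and share it. Each obtains $3/2$ blocks, so $X^1=(\frac12,\frac12)$. For the input $(0,1)$, the sequences are
\[
\sigma_1=(B_{1,1}),\qquad\sigma_2=(B_{0,2},B_{1,2},B_{1,1}).
\]
Now $B_{1,1}$ runs out before type $2$ reaches it. The types obtain one and two blocks, so $X^1=(0,1)$.

\section{Hardness of \textsc{Ranking}} \label{sec:ranking}
By Lemma \ref{lem:unique}, \textsc{Ranking} is RSD with incomplete lists that all follow one order of the posts. The main sequences follow a common order, but the downward probes do not. We show that for serial dictatorship the probes can be removed.

\begin{theorem} \label{thm:ranking}
\textsc{Ranking} is CC-hard.
\end{theorem}
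\begin{proof}
Draw types as in Algorithm \ref{alg:main}. Form a graph $H$ by joining each applicant of main type $r$ to the posts in the blocks of $\sigma_r$. All other applicants, and all fillers, are isolated. The blocks arrive stage by stage, with $B_{k,i_k}$ last in stage $k\geq1$, and the posts of a block arrive by index. Fillers arrive at the end. Every main applicant then prefers her earlier neighbors to her later ones. We use the same decoder.

Let $\pi$ be the random order of the applicants. For the analysis, let $M$ be the result of serial dictatorship with order $\pi$ on the complete profile of Section \ref{sec:main}. By Lemma \ref{lem:good}, this outcome is good with probability at least $1-1/(2\sqrt n)$. Assume that it is.

Let $P_0$ be the set of posts held by probes in $M$, so $|P_0|\leq\eps Q$. By Lemma \ref{lem:supply}, every other post in a block is held by one of its neighbors in $H$. At her turn, a main applicant takes her earliest free neighbor if she has one, and this post is not in $P_0$. It is therefore her earliest neighbor in $H-P_0$ not taken by an earlier main applicant. By Lemma \ref{lem:unique}, the edges of $M$ that lie in $H$ are the result of the arrival process on $H-P_0$.

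Run the arrival processes on $H$ and $H-P_0$ together, with sets of free applicants $A$ and $A'$ respectively. We claim that $A\subseteq A'$ throughout, and that $|A'\setminus A|$ is at most the number of posts of $P_0$ that have arrived. A post of $P_0$ removes at most one applicant from $A$ and none from $A'$. Consider any other post. If it takes nobody from $A'$, it takes nobody from $A$. If it takes $a\in A'$ and $a\in A$, it takes $a$ in both processes. If it takes $a\in A'\setminus A$, then $a$ leaves $A'\setminus A$ and at most one applicant enters it. This proves the claim.

After each stage, the numbers of matched applicants of type $r$ in the two processes thus differ by at most $\eps Q$. By Lemma \ref{lem:track}, the values $X_r^k$ computed from \textsc{Ranking} on $H$ are within $7/32+\eps<1/4$ of $x_r^k$. By Lemma \ref{lem:level}, the decoder is correct.
\end{proof}

\section{Hardness of Independent Lotteries} \label{sec:mtb}
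With a single lottery, the applicants who remain free for long are those with bad lottery numbers, and they tend to lose to newcomers. Independent lotteries have no such memory, and a more direct construction works.

\begin{theorem} \label{thm:mtb}
\textsc{Random} and MTB are CC-hard.
\end{theorem}
\begin{proof}
Let $K=|C|^4$, and let $\omega$ be the number of input bits equal to $1$. We build a graph gate by gate, keeping disjoint sets $A_u$ of applicants, one for each wire. Initially $A_u$ consists of $K$ applicants if the input bit of $u$ is $1$, and is empty otherwise. For a gate $(u,v)$, add applicants $a_1,\ldots,a_K$ and posts $p_1,\ldots,p_K$, which arrive next. Join $p_i$ to $A_u\cup A_v\cup\{a_i\}$. Then replace
\[
(A_u,A_v)\quad\text{by}\quad(A_u\cup A_v,\ \{a_1,\ldots,a_K\}).
\]
Finally add $\omega K$ isolated filler posts. Both sides have $n=(s+\omega)K\leq|C|^5$ vertices. An applicant moves through the circuit by following the minimum output of every gate that she meets, so the graph can be constructed in NC by pointer jumping.

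Run \textsc{Random}, and let $z_u$ be the number of free applicants in $A_u$. Consider a gate $(u,v)$, with $z=z_u+z_v$ before it. If $J$ of its posts choose from $A_u\cup A_v$, the new counts are $(z-J,J)$. In particular, the sum of all counts stays $\omega K$. Compare the new counts with
\[
\Psi(z_u,z_v)=\big(\max\{z-K,0\},\ \min\{z,K\}\big).
\]
On $\{0,K\}^2$, the map $\Psi$ is a comparator. Its coordinates are nondecreasing functions of $z$ with sum $z$, so it does not increase $\ell_1$ distances.

Let $D$ count the posts $p_i$ of this gate that choose $a_i$ while $A_u\cup A_v$ still has a free applicant. Either $J=z$ or $J+D=K$. Hence $0\leq\min\{z,K\}-J\leq D$, and the new counts are within $\ell_1$ distance $2D$ of $\Psi(z_u,z_v)$. While exactly $k\geq1$ applicants of $A_u\cup A_v$ are free, each post chooses its own $a_i$ with probability $1/(k+1)$. The expected number of such choices before $k$ decreases is at most $1/k$. So
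\[
\E D\leq\sum_{k=1}^{wK}\frac1k\leq1+\ln(wK).
\]
If the sum of $D$ over all gates is less than $K/4$, then after every gate each $z_u/K$ differs from the correct bit by less than $1/2$. By Markov's inequality, this fails with probability at most
\[
4s(1+\ln(wK))/K=O(|C|^{-3}\log|C|),
\]
which is below $1/(2\sqrt n)$ for large $|C|$. All counts can be read from the final matching in NC. Thus \textsc{Random} is CC-hard.

For MTB, let each applicant list her neighbors in arrival order, then the fillers, then the remaining posts. Run the Gale--Shapley algorithm as follows. For each non-filler post in arrival order, all its free neighbors propose to it, and it keeps the best. This reproduces \textsc{Random}. Every post $p_i$ is filled, because $a_i$ is free when $p_i$ arrives. Exactly $\omega K$ applicants remain, and they propose to the $\omega K$ fillers. None is rejected by all fillers, since that would require $\omega K$ other applicants to hold them. So the algorithm ends without changing any non-filler post, and the same decoder applies.
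\end{proof}

\section{Equivalence with Stable Marriage} \label{sec:equiv}
\begin{theorem} \label{thm:equiv}
Let $F$ be any one of RSD, MTB, \textsc{Ranking} and \textsc{Random}. The following are equivalent.
\begin{enumerate}[(i)]
\item The stable marriage problem is in RNC.
\item $F$ can be sampled in RNC within total variation distance $2^{-n}$.
\item $F$ has a weak sampler.
\item Some admissible lottery has a weak sampler.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). The answer to the stable marriage problem is unique, so parallel repetition and a majority vote make the error exponentially small. Uniform orders can be drawn with exponentially small error by sorting random keys. This gives (ii) for MTB. For RSD, give all posts the same random order. The unique stable matching is then the result of serial dictatorship.

For \textsc{Ranking} and \textsc{Random}, order the neighbors of each vertex as in Lemma \ref{lem:unique}, and append its non-neighbors. Compute a stable matching and discard the pairs that are not edges of $H$. An edge blocking the result would also block the complete matching. By Lemma \ref{lem:unique}, the result is that of the arrival process. Thus (i) implies (ii) for all four rules, and the RSD case gives (iv).

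Clearly (ii) implies (iii). Each of (iii) and (iv) implies (i) by Lemma \ref{lem:consequence} and Theorems \ref{thm:main}, \ref{thm:ranking} and \ref{thm:mtb}.
\end{proof}

\section{Summary and Open Problems}
On worst-case lists, drawing one outcome of RSD or MTB in parallel is as hard as stable marriage. Replacing RSD by another admissible lottery does not remove the difficulty. The resulting impossibility statements are conditional on stable marriage not being in RNC.

Our proof does not cover mechanisms that are truthful only for single applicants. Lies by pairs are used in one place, the off-diagonal terms of Lemma \ref{lem:moment}, where two applicants with the same list tell the same lie. Is there a Pareto optimal, individually strategyproof mechanism in RNC? Our reductions also choose the preferences of one side. Can \textsc{Ranking} or \textsc{Random} be sampled in RNC on every graph when the arrival order is random as well?

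\end{document}
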